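# Optimal covariance change point detection under asynchronous mean changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study changes in the covariance matrix of a high-dimensional Gaussian sequence when each coordinate also has its own mean changes, of unknown number, location and size. Only a minimum spacing between the mean changes within each coordinate is assumed. For all spacings above an absolute constant, we determine the minimax rates of estimation, detection and localization up to constant factors. Variances remain estimable at the parametric rate, but covariances do not. For two coordinates with spacings $a\le b$, the optimal error from $m$ observations is
$$
m^{-1/2}+\min\Big\{\frac{m^{-1/4}}{\sqrt{ab}},\ \frac{m^{-1/6}}{b\,\{a\log(e+m/(ab^3))\}^{1/3}}\Big\}.
$$
With a common spacing $d$, a covariance change of standardized size $\rho$ can be located to within order $\rho^{-2}+(\rho d)^{-4}$ observations, and no better. A procedure that examines one pair of variables at a time attains these rates.

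## 1 Introduction

The coordinates of a multivariate series rarely change their levels together. In copy number data each individual has his or her own breakpoints, and in a sensor network each device is recalibrated on its own schedule. A change in the dependence between the coordinates must then be found among many level shifts, some very large and others too small to detect.

Let $X_t\sim N_p(\mu_t,\Sigma_t)$, $t=1,\dots,n$, be independent, with each $\Sigma_t$ positive definite. A real sequence *jumps at* $t$ if its values at $t$ and $t+1$ differ. It has *spacing* $d$ if any two of its jump times are at least $d$ apart. We assume only that the $j$th coordinate of the mean has a given spacing $d_j$. Different coordinates may jump at unrelated times.

Kim, Lee and Lin (2024) detect changes with maximum pairwise Bayes factors. They measure a covariance change by the largest standardized difference
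$$
D_{ij}(\Sigma,\Sigma')=\frac{|\sigma_{ij}-\sigma'_{ij}|}{(\sigma_{ii}\sigma_{jj}+\sigma'_{ii}\sigma'_{jj})^{1/2}},
$$
and show that, up to a logarithm, $\rho^{-2}$ observations are needed to find a change of size $\rho$. Their covariance theory assumes a zero mean. In their data analyses they first subtract a moving average, which leaves a residual proportional to each mean jump. We ask whether any procedure can retain the rate $\rho^{-2}$ when mean changes are present, and what replaces it if none can.

The answer is given by one function. For $2\le a\le b$ and $\rho>0$, put
$$
u=\rho^2ab^3,\quad \Lambda=\log(e+1/u),\quad \alpha=\min\{1,\ \rho ab+u\Lambda\},\quad \ell_{a,b}(\rho)=(\rho\alpha)^{-2}. \tag{1}
$$
Thus
$$
\ell_{a,b}(\rho)\asymp\frac1{\rho^{2}}+\min\Big\{\frac1{\rho^4a^2b^2},\ \frac1{\rho^6a^2b^6\Lambda^2}\Big\},\qquad \ell_{d,d}(\rho)\asymp\frac1{\rho^{2}}+\frac1{(\rho d)^{4}}.
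$$

We make three contributions. First, we show that $\ell_{a,b}(\rho)$ is the sample size needed to estimate a covariance to standardized accuracy $\rho$ (Theorems 2.1 and 2.2). Second, we estimate the number and locations of the covariance change points, with a localization error of the same order (Theorem 3.1). Third, we prove that neither the required distance between change points nor the localization error can be improved by more than a constant factor (Theorems 3.2 and 3.3).

Section 2 treats a single window and Section 3 treats change points. Section 4 discusses limitations, and the Appendix contains the proofs.

### 1.1 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. We write $\Phi$ for the standard normal distribution function, and $\|\cdot\|_{\psi_1}$, $\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. A jump of a series means a jump of its mean. A jump at $t$ is *inside* an interval if the interval contains both $t$ and $t+1$. The function $\ell=\ell_{a,b}$ is continuous and decreasing, and (1) gives
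$$
s^2\ell(\rho)\le\ell(\rho/s)\le s^6\ell(\rho),\qquad s\ge1. \tag{2}
$$

## 2 Covariance estimation within a window

Let $(x_t,y_t)$, $t=1,\dots,m$, be independent Gaussian vectors with a common covariance matrix $(\sigma_{ij})$. The means of $x$ and $y$ have spacings $a$ and $b$, where $a\le b$.

### 2.1 The estimator

For the variance, let
$$
G(r)=\frac1{m-2}\sum_{t=1}^{m-2}\big[1\{|x_{t+1}-x_t|\le r\}+1\{|x_{t+2}-x_{t+1}|\le r\}-1\{|x_{t+2}-x_t|\le r\}\big]
$$
and $\hat\sigma_{11}=[\inf\{r:G(r)\ge1/2\}]^2/\{2\Phi^{-1}(3/4)^2\}$. This applies to indicators the combination of lags one and two that Müller and Stadtmüller (1999) and Hao, Niu and Xiao (2023) apply to squares.

For the covariance, note that $(x_{t+1}-x_t)(y_{t+1}-y_t)/2$ is biased only when both series jump at $t$. Large jumps can be screened out. Small jumps cannot, but each guarantees a neighbourhood in which the same series does not jump again. If there are enough small jumps to cause a bias, these neighbourhoods supply an informative and exactly unbiased estimating equation.

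Fix a target accuracy $\rho\le1$ and suppose $a\ge288$. If $u>288^4$, decrease $a$ and $b$, keeping $288\le a\le b$, until $1\le u\le288^4$. This enlarges the model and leaves $\ell_{a,b}(\rho)=\rho^{-2}$ unchanged. Put
$$
k=\lfloor a/288\rfloor,\qquad M=2\lfloor b/(288k)\rfloor.
$$

Compute the variance estimate $\hat v$ of $x$ from the first half of the window. Fill the second half with the largest possible even number $N$ of consecutive *large groups*, each made of six cells of length $12kM$. Divide cells 2 and 5 of every large group into $M$ *small groups*, each made of six cells of length $2k$. At most one jump of $x$ lies inside two adjacent small groups. At most one jump of $y$ lies inside two adjacent large groups.

For a series and a cell, form two contrasts. The first is the sum over the first half of the next cell minus the sum over the first half of the previous cell. The second uses the second halves. The *gate* is the indicator that these contrasts have opposite signs. We use the following statistics.

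- In a large group, $V$ and $V'$ are the gates of $y$ at cells 2 and 5.
- In a small group, $W$ and $W'$ are the gates of $x$ at cells 2 and 5.
- In a small group, $U$ and $U'$ are the averages of $(x_{t+1}-x_t)(y_{t+1}-y_t)/2$ over the $k$ disjoint adjacent pairs of cells 2 and 5, respectively.
- In a small group, $Z$ is the sum of $x$ over cell 3 minus its sum over cell 1, divided by $(4k\hat v)^{1/2}$. It enters through the deconvolution weight (cf. Stefanski and Carroll, 1990)
$$
\widetilde W=\int_0^1e^{\Lambda s^2/2}\cos(\sqrt\Lambda\,sZ)\,ds.
$$

Define three weighted means $\hat c_\nu$, each over $NM$ small groups, with $0/0=0$:

| $\nu$ | small groups used | weight | response |
|---|---|---|---|
| 0 | those in large cell 2 | $V\widetilde W$ | $U$ |
| 1 | those in large cell 2 | $V(\frac12-W)W'$ | $U'$ |
| 2 | those in large cell 5 | $(\frac12-V)V'W$ | $U$ |

Let $s_\nu$ be the average weight in row $\nu$. The estimate is $\hat c_1$ if $s_1\ge\alpha$, is $\hat c_2$ if $s_1<\alpha\le s_2$, and is $\hat c_0$ otherwise. We write $\hat\sigma_{12}$ for this estimate computed with $\rho/C$ in place of $\rho$, for a suitable absolute constant $C$.

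**Theorem 2.1.** *There is an absolute constant $C_0$ such that the following hold for $0<\rho\le1$ and $L\ge1$.*

*(i) If $a\ge2$ and $m\ge C_0\rho^{-2}L$, then $P(|\hat\sigma_{11}-\sigma_{11}|>\rho\sigma_{11})\le e^{-L}$.*

*(ii) If $288\le a\le b$ and $m\ge C_0\ell_{a,b}(\rho)L$, then*
$$
P\big(|\hat\sigma_{12}-\sigma_{12}|>\rho\sqrt{\sigma_{11}\sigma_{22}}\big)\le e^{-L}.
$$

The closest work on frequent mean changes concerns a single series. Hao, Niu and Xiao (2023) develop a minimax theory for the variance within the class of equivariant unbiased quadratic estimators. Their risk grows with the sum of the squared jumps. Tecuapetla-Gómez and Munk (2017) and Liu et al. (2025) use quadratic statistics for serial correlation. Theorem 2.1 places no bound on the jumps and allows two series to jump at different times.

One could instead treat the jumps as sparse outliers among the differences of $x\pm y$. For $a=b=d$, the optimal variance rate under sparsity (Comminges et al., 2021) then gives $m^{-1/2}+1/\{d\log(e+m/d^2)\}$. This is logarithmic for fixed $d$, and parametric only when $d$ is at least of order $m^{1/2}$. Theorem 2.1 gives $m^{-1/2}+m^{-1/4}/d$, which is parametric from $d\asymp m^{1/4}$ on.

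### 2.2 Optimality

**Theorem 2.2.** *Let $2\le a\le b$, $0<\rho\le1/8$, $L\ge1$ and $m\le c\,\ell_{a,b}(\rho)L$. Then*
$$
\inf_{\hat\sigma_{12}}\ \sup\ P\big(|\hat\sigma_{12}-\sigma_{12}|>\rho\sqrt{\sigma_{11}\sigma_{22}}\big)\ge ce^{-L},
$$
*where the infimum is over all estimators and the supremum is over the model of this section.*

Solving $\ell_{a,b}(\rho)=m$ gives the rate in the abstract. It is parametric exactly when $ab^3$ is at least of order $m$. For fixed $a$ there are three regimes, apart from logarithms:

- $m^{-1/4}b^{-1/2}$ for $b\le m^{1/6}$;
- $m^{-1/6}b^{-1}$ for $m^{1/6}\le b\le m^{1/3}$;
- $m^{-1/2}$ for $b\ge m^{1/3}$.

The loss is caused by asynchrony. If the union of the two sets of jump times contains no adjacent times, every linear combination of $x$ and $y$ has spacing 2. Theorem 2.1(i) and polarization then give the parametric rate. In the lower bound, the two series begin to shift either together or one step apart, and this offset imitates a correlation.

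## 3 Change point detection in covariance structure

Let $i_1<\dots<i_{K_0}$ be the times $t$ with $\Sigma_t\ne\Sigma_{t-1}$. Set $i_0=1$, $i_{K_0+1}=n+1$ and $\delta_n=\min_k(i_{k+1}-i_k)$. Write $\ell^{ij}=\ell_{d_i\wedge d_j,\,d_i\vee d_j}$ for $i\ne j$, and $\ell^{jj}(\rho)=\rho^{-2}$, with value $\infty$ at zero. The difficulty of the $k$th change is
$$
\ell_k=\min_{i\le j}\ \ell^{ij}\big(D_{ij}(\Sigma_{i_k-1},\Sigma_{i_k})\big).
$$

### 3.1 Estimation of change points

Choose a window size $n_w$ and let $L=3\log(np/n_w)$. Define $e_{ij}$ by $C_0\ell^{ij}(e_{ij})L=n_w$, and discard the pairs with $e_{ij}>1/2$. Cut the data into consecutive blocks of length $n_w$, ignoring any remainder. On each block, estimate every retained $\sigma_{ij}$ with target accuracy $e_{ij}$. For two blocks, let $\hat D_{ij}$ be the plug-in value of $D_{ij}$.

Flag block $r$ if the comparison of blocks $r-1$ and $r+1$ gives $\hat D_{ij}>3e_{ij}$ for some pair. Let $\hat r_1$ be the first flagged block, and let $\hat r_{k+1}$ be the first flagged block with index at least $\hat r_k+3$. The number of blocks selected is $\hat K$.

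To locate the $k$th change, compare blocks $\hat r_k-1$ and $\hat r_k+2$. Among the pairs with $\hat D_{ij}\ge12e_{ij}$, choose one minimizing
$$
m_1=\lceil3C_0\,\ell^{ij}(\hat D_{ij}/12)\rceil.
$$
Cut the union of blocks $\hat r_k$ and $\hat r_k+1$ into pieces of length $m_1$, again ignoring any remainder. On each piece, estimate $\sigma_{ij}$ with target accuracy $\hat D_{ij}/12$. Label the piece "before" or "after" according to which of the two flanking estimates is nearer. Finally, let $\hat i_k$ be the first time to the right of a cut that disagrees with the fewest labels, where the cuts range over the endpoints of the pieces. If a step is undefined, set $\hat i_k=1$.

**Theorem 3.1.** *Suppose $\min_jd_j\ge288$, $8n_w\le\delta_n$ and $n_w\ge20^6C_0L\max(1,\ell_1,\dots,\ell_{K_0})$. There is an event $\mathcal E$ of probability at least $1-n_w/(np)$ on which $\hat K=K_0$ and $\max_k|\hat i_k-i_k|\le2n_w$. Moreover, for each $k$ and all $z\ge1$,*
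$$
P\big(\mathcal E,\ |\hat i_k-i_k|>z\ell_k\big)\le Ce^{-cz}.
$$

The case $K_0=0$ is included, so $1\{\hat K>0\}$ is a test for the existence of a covariance change.

The covariance results of Wang, Yu and Rinaldo (2021), Dette, Pan and Yang (2022) and Kim, Lee and Lin (2024) assume a zero or constant mean. Luo et al. (2026) allow the mean and covariance to change jointly, and obtain an inverse-square localization rate in a tensor operator norm. They require all moment changes, including those in the mean, to be detectable and separated on a common time axis. In Theorem 3.1 the mean vector may change at every time point, and none of its changes needs to be detectable.

### 3.2 Optimality

Let $p\ge2$, and let the odd and even coordinates have spacings $a$ and $b$, where $2\le a\le b$. For an integer $\delta\le n/3$ and $0<\rho\le1/8$, let $\mathcal G(\rho,\delta)$ be the class of distributions with $\delta_n\ge\delta$ in which every covariance change has $D_{2j-1,2j}\ge\rho$ for some $j$. In this class $\ell_k\le\ell_{a,b}(\rho)$.

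**Theorem 3.2.** *If $np/\delta\to\infty$ and $\delta\le c\,\ell_{a,b}(\rho)\log(np/\delta)$, then every test of $K_0=0$ against $K_0\ge1$ has worst-case error probabilities over $\mathcal G(\rho,\delta)$ that sum to at least $1-o(1)$.*

**Theorem 3.3.** *If $\delta\ge\ell_{a,b}(\rho)$, then*
$$
\inf_{\hat i}\ \sup_{P\in\mathcal G(\rho,\delta),\,K_0=1}P\big(|\hat i-i_1|\ge\ell_{a,b}(\rho)/2\big)\ge c.
$$

For $a\ge288$, Theorem 3.1 with $n_w=\lfloor\delta/8\rfloor$ matches both bounds. The detection boundary is therefore $\delta\asymp\ell_{a,b}(\rho)\log(np/\delta)$, and the optimal localization error is of order $\ell_{a,b}(\rho)$. When $\rho^2ab^3\to0$, both are of larger order than under a zero mean, whatever preprocessing or prior is used.

## 4 Discussion

Asynchronous mean changes carry an unavoidable cost for covariance change point detection. The pairwise decomposition of Kim, Lee and Lin (2024) nevertheless remains rate-optimal, since our lower bounds apply to procedures that use all coordinates jointly.

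The lower bounds hold for all spacings of at least 2, whereas the covariance upper bound is proved for spacings of at least 288. We have not optimized the constants or studied numerical performance. The procedure requires lower bounds on the spacings, and the analysis uses Gaussian, serially independent noise. It remains open whether a pairwise Bayes factor with a prior on step-function means attains the same rates.

## Appendix: Proofs of main results

### A.1 Proofs of theorems in Section 2

**Proof of Theorem 2.1(i).** The three differences in a summand of $G$ have variance $2\sigma_{11}$ and means $h$, $h'$ and $h+h'$, where $hh'=0$. Two of the three expectations therefore cancel, leaving
$$
EG(r)=2\Phi\big(r/\sqrt{2\sigma_{11}}\big)-1.
$$
After splitting $t$ by its residue modulo 3, $G$ is a combination of nine empirical distribution functions of independent variables. The Vapnik–Chervonenkis bound and the bounded differences inequality give $\sup_r|G(r)-EG(r)|\le C\sqrt{L/m}$ with probability at least $1-e^{-L}$. Inverting at level $1/2$ proves the claim. ∎

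**Proof of Theorem 2.1(ii).** By (2), it suffices to show that the construction with parameter $\rho$ has error at most $C\rho$. By scale equivariance, take $\sigma_{11}=\sigma_{22}=1$.

Put $\epsilon=L/m$ and $B=e^{\Lambda/2}$. We have $k\asymp a$ and $kM\asymp b$. Since $u\le C$, we also have $\alpha\le C\sqrt u$ and $B\le C/\sqrt u$. Hence
$$
\sqrt\epsilon\le\rho\alpha/\sqrt{C_0},\qquad \Lambda\alpha\le2B\alpha\le C,\qquad \rho\sqrt b\le C. \tag{3}
$$
For large $C_0$, it follows that $N\asymp m/b$ and $L\le N$. By part (i), $\Lambda|1-1/\hat v|\le1/10$ with probability at least $1-e^{-L}/2$. We condition on such a value of $\hat v$. In each row of the table, the response and the factors of its weight use disjoint times, so they are independent.

*Step 1: the weights.* Suppose the two contrasts of a gate have standardized means $z_1,z_2$. The gate then has expectation
$$
\tfrac12\big[1-(2\Phi(z_1)-1)(2\Phi(z_2)-1)\big].
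$$
The three cells involved contain at most one jump, so $z_1z_2\ge0$. Thus every gate has mean at most $1/2$, with equality if there is no jump. If $x$ jumps by $h$ inside the middle cell, then $z_1=z_2=h\sqrt{k/2}$, and
$$
EW\le e^{-cah^2},\qquad \tfrac12-EW\ge c\min(1,ah^2),\qquad \|hW\|_{\psi_2}\le C. \tag{4}
$$
The same bounds hold for $W'$, and for $V,V'$ with $b$ in place of $a$.

Next,
$$
E\widetilde W=\int_0^1e^{\Lambda s^2(1-1/\hat v)/2}\cos(\sqrt\Lambda\,s\,EZ)\,ds.
$$
The exponential factor is monotone in $s$ and within $0.06$ of one. Since $\sin z/z\ge-0.22$, we have $E\widetilde W\ge-0.28$ always, and $E\widetilde W\ge0.94$ if there is no jump. At least half of the small groups in each large cell have no jump of $x$. At least half of the large groups have no jump of $y$. Therefore $Es_0\ge0.08$.

The second mean value theorem gives $|\widetilde W|\le CB/(1+|Z|)$ and $|E\widetilde W|\le C/(1+\sqrt\Lambda\,|EZ|)$. If $x$ jumps by $h$ inside cell 2, then $|EZ|\asymp\sqrt a\,|h|$. Using $|EZ|\le|Z|+|Z-EZ|$, we obtain
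$$
|hE\widetilde W|\le C\min\{|h|,(a\Lambda)^{-1/2}\},\qquad \|h\widetilde W\|_{\psi_2}\le CB. \tag{5}
$$

*Step 2: expectations.* Let $T_\nu$ be the average of weight $\times$ (response $-\,\sigma_{12}$) in row $\nu$. Then $\hat c_\nu-\sigma_{12}=T_\nu/s_\nu$ whenever $s_\nu\neq0$. A response is unbiased unless both series jump at one of its pairs. If they jump there by $h$ and $g$, its bias is $hg/(2k)$.

If $U'$ is biased, $x$ has no jump inside cells 1–3 of that small group, so $E(\frac12-W)=0$. If a response in large cell 5 is biased, then likewise $E(\frac12-V)=0$. Consequently $ET_1=ET_2=0$.

Each large group contains at most one biased response of row 0. For a large group that contains one, put $P=\min(1,ah^2)\,EV$ and $Q=\min(1,bg^2)$. The sums below run over these groups.

All weights in rows 1 and 2 have nonnegative means. The affected small group has $EW'=1/2$. The affected large group has $EV'=1/2$, and at least half of the small groups in its cell 5 have $EW=1/2$. By (4),
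$$
Es_1\ge\frac c{NM}\sum P,\qquad Es_2\ge\frac cN\sum Q.
$$
Also by (4), $|g|\,EV\le C(Q\,EV/b)^{1/2}$. Together with (5), this gives
$$
|ET_0|\le\frac1{2kNM}\sum|g|\,EV\,|hE\widetilde W|\le\frac C{\sqrt{ab^3}}\cdot\frac1N\sum\sqrt{Q\min(P,1/\Lambda)}.
$$
By the Cauchy–Schwarz inequality and $M\asymp b/a$,
$$
(ET_0)^2\le C\,Es_2\,\min\Big\{\frac{Es_1}{a^2b^2},\ \frac1{ab^3\Lambda}\Big\}. \tag{6}
$$

*Step 3: deviations.* Each response satisfies
$$
U-\sigma_{12}=U^\circ+\frac{h\xi'}{2k}+\frac{g(\xi+\iota h)}{2k}.
$$
Here $h,g$ are the jumps at its pairs (zero if there is none), $\iota$ indicates that they coincide, and $\xi,\xi'$ are $N(0,2)$ noise differences. The term $U^\circ$ is an average of $k$ independent centered variables with bounded $\psi_1$-norms.

Consider row 0 within one large group. After multiplication by $\widetilde W$, the sums of the first two terms are centered and independent across small groups. By (5), their $\psi_1$-norms are at most $CB/\sqrt k$. Their average, multiplied by $V$, thus has $\psi_1$-norm at most $CB/\sqrt b$. The last term is nonzero in at most one small group. By (4) and (5), its contribution to the weighted average has $\psi_1$-norm at most $CB/b$. The same argument applies to rows 1 and 2 with $B$ replaced by 1.

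The large groups are independent. By the Bernstein and Hoeffding inequalities, with probability at least $1-e^{-L}/2$,
$$
|T_0-ET_0|\le CB\sqrt\epsilon,\qquad |s_0-Es_0|\le CB\sqrt{b\epsilon},
$$
$$
|T_\nu|\le C\sqrt\epsilon,\qquad |s_\nu-Es_\nu|\le C\sqrt{b\epsilon}\qquad(\nu=1,2).
$$
For large $C_0$, (3) then gives $s_0\ge0.04$ and $|s_\nu-Es_\nu|\le\alpha$ for $\nu=1,2$.

If $\hat c_1$ or $\hat c_2$ is selected, its error is at most $C\sqrt\epsilon/\alpha\le C\rho$. Otherwise $Es_1,Es_2\le2\alpha$. Since $\alpha\le2\max(\rho ab,u\Lambda)$, inequality (6) gives $|ET_0|\le C\rho$. Finally, $B\sqrt\epsilon\le C\rho$ by (3), so $|\hat c_0-\sigma_{12}|\le C\rho$. ∎

All three lower bounds follow from the next lemma. Write
$$
S_\rho(\theta)=\begin{pmatrix}1+\rho&\theta\rho\\ \theta\rho&1+\rho\end{pmatrix},\qquad\theta\in\{0,1\}.
$$

**Lemma A.1.** *Let $2\le a\le b$ and $0<\rho\le1/2$. Consider finitely many independent bivariate Gaussian observations with covariances $S_\rho(\theta_t)$, where $\theta_t$ is fixed outside an interval $A$. There are priors $\Pi_0,\Pi_1$ on means with spacings $(a,b)$ that have the following property. If $P_i$ is the law of the data under $\Pi_i$ with $\theta_t=i$ on $A$, then for every event $F$,*
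$$
P_1(F)\le\exp\{C+C|A|/\ell_{a,b}(\rho)\}\,P_0(F)^\gamma,\qquad\gamma=2^{-21}.
$$
*The means vanish outside $A+\{0,\dots,b\}$, and vanish everywhere if $|A|<b$.*

The proof combines Matérn's (1960) thinning with a Fourier construction of the jump sizes, in the spirit of Cai and Jin (2010).

**Proof.** With zero means, $1+\chi^2(P_1,P_0)\le e^{C|A|\rho^2}$. By the Cauchy–Schwarz inequality, this settles the case where $\alpha$ exceeds a small absolute constant $c_*$. It also settles the case $\alpha\le c_*$, $|A|<b$, since then $|A|\rho^2\le u\le\alpha$.

Assume now that $\alpha\le c_*$ and $|A|\ge b$. We may add observations at either end of the sample, since discarding them preserves the conclusion. Put $K=4\log(1/\alpha)$. As $\alpha\ge u$, we have $K\le4\Lambda$.

*Step 1: jump sizes.* Fix a smooth, even, $2\pi$-periodic function $\sum_{j\ge1}c_j\cos(jx)$ that equals 1 on $[-2,2]$. Let $\lambda_j=c_je^{-j^2/K}$. Then $\sum_j\lambda_j\cos(jz)$ is the convolution of this function with the $N(0,2/K)$ density.

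At complex $z$, the modulus of the Gaussian kernel is $e^{K(\operatorname{Im}z)^2/4}$ times the kernel centered at $\operatorname{Re}z$. The latter has mass at most $2e^{K\{(\operatorname{Re}z)^2-1\}/4}$ outside $[-2,2]$. Replacing $z$ by $iz$ gives
$$
\Big|\sum_j\lambda_j\cosh(jz)-1\Big|\le C\alpha\,e^{K|z|^2/4},\qquad z\in\mathbb C. \tag{7}
$$

Let $\bar\lambda=\sum_j|\lambda_j|/j\asymp1$ and $\kappa=b^{-1}(1-1/b)^{4a}\asymp1/b$. Define $h,g>0$ by
$$
h^2=\min\Big\{\frac{\alpha b}{a^2},\frac1{8aK}\Big\},\qquad \rho=\frac{\kappa hg}{4\bar\lambda}.
$$
Since $\alpha=\rho ab+u\Lambda$,
$$
g^2b\le C\max(\rho^2a^2b^2/\alpha,\ uK)\le C\alpha,\qquad hg\le C\alpha,\qquad\rho\sqrt b\le\alpha. \tag{8}
$$

*Step 2: the priors.* Give each integer $t$ a mark $\omega_t\sim\mathrm{Bernoulli}(1/b)$ and a uniform priority, all independent. Let $N_t=\sum_{|s-t|\le2b}\omega_s$, and define
$$
S=\{t\in A:\ \omega_t=1,\ \ \omega_s=0\text{ for }0<|s-t|\le2a,\ \ N_t\le K\}.
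$$
Let $T$ consist of those $t\in S$ whose priority is highest among the marked sites within distance $2b$.

At each site, independently, draw $J_t$ with $P(J_t=j)=|\lambda_j|/(j\bar\lambda)$, signs $s_t,s'_t\in\{\pm1\}$ and offsets $\zeta_t,\zeta'_t\in\{0,1\}$. At a *free* site, the signs and offsets are uniform. At a *tied* site, they are uniform subject to
$$
s_ts'_t(2\zeta_t-1)(2\zeta'_t-1)=\operatorname{sign}\lambda_{J_t}.
$$
The means of $x$ and $y$ are the sums of pulses
$$
\sum_{t\in S}s_tJ_th\,1_{[t+1-\zeta_t,\ t+a]}\qquad\text{and}\qquad\sum_{t\in T}s'_tN_tg\,1_{[t+1-\zeta'_t,\ t+b]}.
$$
Points of $S$ are more than $2a$ apart and points of $T$ are more than $2b$ apart, so the means have spacings $a$ and $b$. All sites are tied under $\Pi_0$ and free under $\Pi_1$.

*Step 3: reduction to one interval.* Cut $A$ into intervals of length $b$, the last possibly shorter, and colour them periodically with 21 colours. Pass from $P_0$ to $P_1$ in 21 stages. Each stage changes the intervals of one colour from (tied, $\theta=0$) to (free, $\theta=1$). It suffices to show at each stage that
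$$
1+\chi^2(\text{new},\text{old})\le\exp(C|A|\rho^2\alpha^2). \tag{9}
$$
Indeed, the lemma then follows from 21 applications of the Cauchy–Schwarz inequality.

Let $I$ range over the intervals being changed, and let $I^r$ be the $r$-neighbourhood of $I$. The sets $I^{10b}$ are disjoint. Each of the following operations can only increase the divergence.

- Remove an independent Gaussian noise common to both laws. The old noise becomes standard, and the new noise differs only by a correlation $\rho$ on the intervals $I$.
- Reveal the marks and priorities outside $\bigcup I^{6b}$, and all other site variables outside $\bigcup I^{8b}$. These have the same distribution under both laws.

The pulses starting at sites outside $\bigcup I^{8b}$ are now known, and we subtract them. The observations on the sets $I^{9b}$ are then conditionally independent, and the remaining observations are independent standard noise.

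Let $\chi_I^2$ be the conditional divergence on $I^{9b}$. It depends only on the revealed marks and priorities in $I^{10b}$. Hence the left side of (9) is at most $\prod_I(1+E\chi_I^2)$. Let $n_I$ be one plus the number of revealed marked sites in $I^{10b}$. Since $En_I^6\le C$, it remains to prove
$$
\chi_I^2\le Cb\rho^2\alpha^2n_I^6. \tag{10}
$$
From now on, expectations over the priors are conditional on the revealed variables.

*Step 4: a transform.* Let $X$ have density $f$ relative to a standard Gaussian law. Its Segal–Bargmann transform is $F(z)=e^{-\sum z_i^2/2}Ee^{\sum z_iX_i}$. The map $f\mapsto F$ extends to a linear isometry from Gaussian $L^2$ to the entire functions with norm $\|F\|^2=E|F(z)|^2$, where $z$ is standard complex Gaussian (Bargmann, 1961). For a location mixture of standard Gaussians, $F$ is the moment generating function of the mean.

Put $\|F\|_*=\|F(\sqrt2\,\cdot)\|$. For an independent copy $z'$ of $z$,
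$$
\Big\|\sum_tF_tG_t\Big\|^2\le E\Big|\sum_tF_t(\sqrt2z)\,G_t(\sqrt2z')\Big|^2. \tag{11}
$$
To see this, write $\sqrt2z=w+w'$ and $\sqrt2z'=w-w'$ with $w,w'$ independent and standard. Averaging an entire function over $w'$ gives its value at $w'=0$, so (11) follows from Jensen's inequality.

Write $z=(\xi,\eta)$ for the variables dual to $(x,y)$. For $0\le v\le1$, put $\xi_t(v)=v\xi_t+\sum_{s=t+1}^{t+a}\xi_s$ and $\eta_t(v)=v\eta_t+\sum_{s=t+1}^{t+b}\eta_s$. Given the marks and priorities, define
$$
\mathsf X_t=E\cosh\{J_th\,\xi_t(\zeta_t)\},\qquad \mathsf Y_t=E\cosh\{N_tg\,\eta_t(\zeta'_t)\},
$$
$$
\mathsf X_t^\circ=\int_0^1\sum_j\lambda_j\cosh\{jh\,\xi_t(v)\}\,dv,\qquad \mathsf Y_t^\circ=\int_0^1\cosh\{N_tg\,\eta_t(v)\}\,dv.
$$
A site in $S\setminus T$ contributes the factor $\mathsf X_t$ to the moment generating function. A free site in $T$ contributes $\mathsf X_t\mathsf Y_t$. The tied law has density $1+s_ts'_t(2\zeta_t-1)(2\zeta'_t-1)\operatorname{sign}\lambda_{J_t}$ relative to the free law. A tied site in $T$ therefore contributes $\mathsf X_t\mathsf Y_t+\mathsf H_t$, where
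$$
\mathsf H_t=\frac{hg}{4\bar\lambda}\,N_t\,\xi_t\eta_t\,\mathsf X_t^\circ\mathsf Y_t^\circ.
$$

For a scalar $w$ and real $\beta$, we have $\|\cosh(\beta w)-1\|^2=\cosh(\beta^2)-1$. Also $E|\sqrt2h\,\xi_t(v)|^2\le1/(2K)$ and $\alpha K^2\le C$. Combining these facts with (7), (8) and the decay of $\lambda_j$, we obtain for $t\in S$
$$
\|\mathsf X_t-1\|_*\le Ch^2a\le C/K,\qquad\|\mathsf X_t^\circ-1\|_*\le C\alpha,
$$
$$
\|\mathsf Y_t-1\|_*+\|\mathsf Y_t^\circ-1\|_*+\|\mathsf H_t\|_*\le C\alpha N_t^2. \tag{12}
$$
For $\mathsf H_t$ we also used the Cauchy–Schwarz inequality and the bounded fourth moments of $\mathsf X_t^\circ(\sqrt2z)$ and $\mathsf Y_t^\circ(\sqrt2z)$.

Factors from different sites involve disjoint variables, so their norms multiply. The set $I^{8b}$ contains at most $CK$ points of $S$ and at most $C$ points of $T$. Hence every product of site factors in $I^{8b}$ has $\|\cdot\|_*$-norm at most $C$.

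*Step 5: cancellation.* Let $\mathsf Q$ be the product of the site factors in $I^{8b}$, with the sites of $I$ free. Let $\mathsf Q_t$ be this product without the factor at $t$. Since $I$ contains at most one point of $T$, the two transforms are
$$
F_{\rm old}=E\mathsf Q+\sum_{t\in I}E[1\{t\in T\}\mathsf H_t\mathsf Q_t],\qquad F_{\rm new}=e^{\rho\Xi}E\mathsf Q,\qquad\Xi=\sum_{t\in I}\xi_t\eta_t.
$$
By the choice of $g$,
$$
F_{\rm old}-F_{\rm new}=\rho\sum_{t\in I}\xi_t\eta_tR_t-(e^{\rho\Xi}-1-\rho\Xi)E\mathsf Q, \tag{13}
$$
where
$$
R_t=\kappa^{-1}E[1\{t\in T\}N_t\mathsf X_t^\circ\mathsf Y_t^\circ\mathsf Q_t]-E\mathsf Q.
$$
We claim that $\|R_t\|_*\le C\alpha n_I^3$.

Let $\mathsf P(\omega)=\prod_{s\in S\cap I^{8b}}\mathsf X_s$, and let $\mathsf P_t$ omit the factor at $t$. By (12), replacing $\mathsf Q$ by $\mathsf P$ and $\mathsf X_t^\circ\mathsf Y_t^\circ\mathsf Q_t$ by $\mathsf P_t$ changes $R_t$ by at most $C\alpha n_I^3$ in norm. Here we used $1\{t\in T\}\le\omega_t$, $E\omega_t\asymp\kappa$, and the bounded moments of the number of unrevealed marked sites.

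Given the marks, $t\in T$ has probability $1\{t\in S\}/N_t$, which cancels the factor $N_t$. Let $\omega^t$ be obtained from $\omega$ by marking $t$ and clearing all other marks within distance $2a$. What remains of $R_t$ is
$$
E\big[1\{N_t(\omega^t)\le K\}\,\mathsf P_t(\omega^t)-\mathsf P(\omega)\big]. \tag{14}
$$

All marks within distance $6b$ of $t$ are unrevealed. Their sum exceeds $K-1$ with probability at most $Ce^{-K}\le C\alpha$. Outside this event, the constraint $N_s\le K$ holds for both configurations at all $s$ within $4b$ of $t$, and nothing changes farther away. The two products can then differ only at the boundedly many selected sites within $4a$ of $t$. They agree unless $\omega$ has a marked site within $2a$ of $t$, which has probability at most $Ca/b$. By (12), the norm of (14) is at most
$$
C\alpha+C(a/b)h^2a\le C\alpha.
$$
This proves the claim.

Orthogonality of monomials gives
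$$
\|e^{\rho\Xi}-1-\rho\Xi\|_*^2=(1-4\rho^2)^{-|I|}-1-4\rho^2|I|\le C\rho^4b^2.
$$
Apply (11) to each of the two terms in (13), using the orthogonality of the $\xi_t\eta_t$ in the first. With (8), this yields
$$
\|F_{\rm old}-F_{\rm new}\|^2\le C\rho^2\sum_{t\in I}\|R_t\|_*^2+C\rho^4b^2\le Cb\rho^2\alpha^2n_I^6.
$$
Finally, under the old law the remaining mean $\mu$ on $I^{9b}$ is centered, and $E|\mu|^2\le CKh^2a+CK^2g^2b\le C$. By Jensen's inequality, the old density relative to the standard Gaussian law is at least $e^{-E|\mu|^2/2}\ge c$. The isometry now gives (10). ∎

**Proof of Theorem 2.2.** Apply Lemma A.1 with $A=\{1,\dots,m\}$ and $4\rho$ in place of $\rho$. Then $\sigma_{12}$ is $0$ or $4\rho$, and the variances are at most $3/2$. Let $F=\{\hat\sigma_{12}\ge2\rho\}$. The error exceeds $\rho\sqrt{\sigma_{11}\sigma_{22}}$ on $F$ under $P_0$, and on $F^c$ under $P_1$. Either $P_1(F^c)\ge1/2$, or the lemma and (2) give
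$$
P_0(F)\ge c\exp\{-Cm/\ell_{a,b}(\rho)\}\ge ce^{-L}.\qquad∎
$$

### A.2 Proofs of theorems in Section 3

**Proof of Theorem 3.1.** Let $\mathcal E$ be the event that all retained estimates attain their target accuracies on all blocks with constant covariance. By Theorem 2.1,
$$
P(\mathcal E^c)\le(n/n_w)p^2e^{-L}\le n_w/(np).
$$
The diagonal pairs are retained, and $e_{ii}\le e_{ij}$. On $\mathcal E$, any two such blocks therefore satisfy
$$
\tfrac23(D_{ij}-2e_{ij})\le\hat D_{ij}\le2D_{ij}+3e_{ij}.
$$
By (2), the pair attaining $\ell_k$ has $D_{ij}\ge20e_{ij}$. It is retained because $D_{ij}\le\sqrt2$, and across the $k$th change it satisfies
$$
\hat D_{ij}\ge0.6D_{ij}\ge12e_{ij}. \tag{15}
$$
Let $r_k$ be the block containing $i_k$. Then $r_k$ is flagged, and every flagged block is within distance one of some $r_k$. Since $\delta_n\ge8n_w$, we obtain $\hat K=K_0$ and $\hat r_k\in\{r_k-1,r_k\}$.

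By (15), the refinement has an eligible pair. Its choice gives $m_1\le n_w$ because $L\ge3$, and $m_1\le C\ell_k$ by (2). The target accuracy $\hat D_{ij}/12$ is at most 1. In particular, $\hat i_k$ is well defined and $|\hat i_k-i_k|\le2n_w$.

For the tail bound, fix $r\in\{r_k-1,r_k\}$ and run the refinement with $r$ in place of $\hat r_k$. Condition on blocks $r-1$ and $r+2$, and suppose that their estimates are accurate. Let $s$ be the denominator of $D_{ij}$ for the selected pair. The two flanking estimates are at least $\hat D_{ij}s/2$ apart, and each has error at most $\hat D_{ij}s/12$.

By Theorem 2.1, a piece with constant covariance has error at most $\hat D_{ij}s/12$ with probability at least $1-e^{-3}$. It is then labelled correctly. The labels are conditionally independent, and at most one piece straddles $i_k$.

Call the last cut preceding $i_k$ the correct cut. If the selected cut is $v$ pieces away from it, then at least $v/2-1$ of the homogeneous pieces between them are mislabelled. By Hoeffding's inequality, this has probability at most $Ce^{-cv}$. Summing over $v$ and the two values of $r$, and using $|\hat i_k-i_k|\le(v+1)m_1$, completes the proof. ∎

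**Proof of Theorem 3.2.** Form
$$
H=\lfloor p/2\rfloor\lfloor n/(3\delta)\rfloor\ge np/(18\delta)
$$
disjoint tiles, each consisting of a pair $(2j-1,2j)$ and $3\delta$ consecutive times. On each tile use Lemma A.1, with parameter $4\rho$, with $A$ the middle third, and with $\theta=0$ elsewhere. Let all entries outside the tiles be independent $N(0,1+4\rho)$. The support statement in the lemma ensures that the spacings also hold across tiles.

Under the null prior, the tiles are independent with law $P_0$, so the covariance is constant. Under the alternative, one uniformly chosen tile has law $P_1$. This produces two changes of size $4\rho/\{\sqrt2(1+4\rho)\}\ge\rho$. Both priors are supported on $\mathcal G(\rho,\delta)$.

The overall likelihood ratio $\bar{\mathcal L}$ is the average of $H$ independent copies of $\mathcal L=dP_1/dP_0$. Markov's inequality, the lemma and (2) give
$$
P_1(\mathcal L>\sqrt H)\le\exp\{C+C\delta/\ell_{a,b}(\rho)\}H^{-\gamma/2}\le CH^{-\gamma/4},
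$$
provided that $c$ is small. Truncating each copy at $\sqrt H$, we obtain under the null
$$
E|\bar{\mathcal L}-1|\le2P_1(\mathcal L>\sqrt H)+H^{-1/4}\longrightarrow0.
$$
Hence the total variation distance between the two mixtures tends to zero. ∎

**Proof of Theorem 3.3.** Let $q=\lceil\ell_{a,b}(\rho)\rceil\le\delta$. Apply Lemma A.1 to the first two coordinates, with parameter $4\rho$ and $A=\{\delta+1,\dots,\delta+q\}$. Take $\theta=0$ before $A$ and $\theta=1$ after it, and let the other coordinates be independent standard noise.

The only covariance change is at $\delta+q+1$ under $P_0$ and at $\delta+1$ under $P_1$. Let $F=\{\hat i<\delta+1+q/2\}$. The lemma and (2) give $P_1(F)\le CP_0(F)^\gamma$, so $\max\{P_0(F),P_1(F^c)\}\ge c$. On either event, the error under the corresponding law is at least $q/2$. ∎
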